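\documentclass[hidelinks,onefignum,onetabnum]{siamart251216}
\usepackage{amsfonts,amssymb,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\PO}{\mathcal{P}_\Omega}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\err}{\operatorname{err}}
\newsiamremark{remark}{Remark}
\newsiamthm{assum}{Assumption}

\headers{Horizon-Free Last-Iterate Rates for PDSG}{}
\title{Horizon-Free Optimal Last-Iterate Rates at Staggered Times for the Decentralized Subgradient Method with Scheduled Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the projected decentralized stochastic subgradient (PDSG) method for convex Lipschitz objectives on a connected undirected network with $n\ge2$ nodes and diameter $D$. Its last iterate is known to converge at the optimal rate when the horizon is given in advance. We show that the horizon is unnecessary if the mixing weights vary in time, the stepsizes differ between nodes, and the nodes are read at staggered times. Weights and stepsizes are scheduled offline, and each node stores only its iterate.

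With symmetric doubly stochastic weights, at every iteration $t$ all nodes but one have expected error $\cO(n/\sqrt t)$ on a bounded domain and $\cO(n^2/t)$ for a strongly convex aggregate. With row-stochastic weights, every node has error $\cO(\sqrt{D/t})$ and $\cO(D/t)$, respectively, at every second iteration. Without constraints and for $n\ge5$, every node has error $\cO(1/\sqrt t+D/t)$ on a set of iterations whose gaps are bounded by an absolute constant. For smooth objectives with exact gradients this becomes $\cO(D^2/t^2)$.

When two constant fractions of the network lie at distance of order $D$, the constrained row-stochastic rates are optimal among all weights and stepsizes, and the unconstrained nonsmooth rate is optimal among all linear-span methods. Finally, common reading times, common stepsizes, or a fixed primitive matrix each force a $\sqrt{\log t}$ loss in the convex case. This is proved in unrestricted dimension, for unconstrained problems and, under polynomially decaying stepsizes, for bounded domains.
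\end{abstract}

\begin{keywords}
decentralized optimization, stochastic subgradient method, last-iterate convergence, unknown horizon, lower bounds
\end{keywords}

\begin{MSCcodes}
90C15, 90C25, 90C60, 68W15
\end{MSCcodes}

\section{Introduction}\label{sec:intro}
In decentralized optimization, the data of a problem are divided among nodes that can talk only to their neighbors. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and diameter $D$. Node $i$ owns a convex function $f_i:\R^p\to\R$ and a mass $\omega_i>0$, where $\sum_i\omega_i=1$. The usual choice is $\omega_i=1/n$. The nodes solve
\begin{equation}\label{eq:problem}
\min_{\m z\in\Omega}\ F(\m z):=\sum_{i=1}^n\omega_if_i(\m z)
\end{equation}
over a closed convex set $\Omega$. We assume that a minimizer $\m z^*$ exists and put $F^*=F(\m z^*)$.

The basic algorithm for \eqref{eq:problem} is the projected decentralized stochastic subgradient (PDSG) method \cite{NO09,RNV10},
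\begin{equation}\label{eq:pdsg}
\m x_i^{t+1}=\PO\Big[\sum_{j=1}^nW^t_{ij}\m x_j^t-\alpha_i^t\m g_i^t\Big],\qquad t=0,1,\dots,
\end{equation}
where $\m g_i^t$ is a stochastic subgradient of $f_i$ at $\m x_i^t$. A node keeps one vector. It has no momentum, dual, tracking, or averaging variable.

Wu, Yin, Dai, and Wang \cite{WYDW26} recently analyzed the last local iterate of \eqref{eq:pdsg} for a fixed symmetric matrix and a common stepsize. Standard stepsizes give the rates $\cO(\log T/\sqrt T)$ and $\cO(\log T/T)$ in the convex and strongly convex cases. A cooldown that ends at a known horizon $T$ removes the logarithms.

Two limitations remain. The guarantee concerns a single iteration, which must be chosen before the run. It is also multiplied by a network constant, whereas for primal--dual methods the network affects only a lower-order term \cite{LLZ20,SBBLM18}. Both limitations look intrinsic. On one machine, no horizon-free stepsize sequence gives the optimal last-iterate rate \cite{KS}. On a network, the classical method with stepsize $1/\sqrt t$ remains network dependent however long it runs \cite{Ols22}.

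These negative results do not cover all the freedom that \eqref{eq:pdsg} offers. We therefore ask: {\it can the classical iteration, through the choice of its weights and stepsizes alone, produce last local iterates that are optimal in both time and network size without knowing the horizon?}

\paragraph{Contributions}
We show that it can, provided that different nodes are read at slightly different times. The mechanism is visible on one edge. If two neighbors hold $\m y$ and $\m z$ and the mixing step exchanges their vectors, then the first computes $\PO[\m z-\alpha\m g(\m y)]$. A subgradient taken at one point is thus applied to another. This is the operation behind momentum and acceleration, and it is unavailable when $n=1$. We obtain three groups of results; see Table~\ref{tab:rates}.

First, for bounded domains and for strongly convex aggregates, we remove the horizon. With symmetric doubly stochastic weights, all nodes but one have the optimal order in $t$ at every iteration (Theorem~\ref{thm:sym}). With row-stochastic weights, every node attains $\cO(\sqrt{D/t})$ and $\cO(D/t)$ at every second iteration (Theorem~\ref{thm:diam}). If two constant fractions of the mass lie at distance of order $D$, no weights and stepsizes do better, even when they are adaptive and know the horizon (Theorem~\ref{thm:barrier}).

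Second, for unconstrained problems and $n\ge5$, the classical iteration attains $\cO(1/\sqrt t+D/t)$ at every node on a set of iterations with gaps bounded by an absolute constant (Theorem~\ref{thm:free}). Under the same condition on the masses, this matches the lower bound for all decentralized linear-span methods. The multiplicative network factor of optimally scheduled PDSG is therefore caused by its local projections. For smooth unconstrained problems with exact gradients, the same construction gives plain decentralized gradient descent the accelerated rate $\cO(D^2/t^2)$ (Corollary~\ref{cor:smooth}).

Third, each of the three freedoms that we use is needed for convex problems of unrestricted dimension. A factor $\sqrt{\log t}$ is lost if all nodes are read on a common set with bounded gaps, if the stepsizes are common, or if the matrix is fixed and primitive (Theorem~\ref{thm:necessary}). For bounded domains this is proved under polynomial decay of the stepsizes. Without any decay assumption, the exceptional node in the convex case of Theorem~\ref{thm:sym} cannot be removed.

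\begin{table}[t]
\centering
\caption{Last-iterate guarantees for \eqref{eq:pdsg} with convex Lipschitz objectives.}
\label{tab:rates}
\small\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{lcccl}
\toprule
Result & Rate & Horizon? & Domain & Holds for\\
\midrule
\cite{WYDW26}, standard$^\dagger$ & $\log t/\sqrt t$ & No & any & all nodes, all $t$\\
\cite{WYDW26}, cooldown$^\dagger$ & $1/\sqrt T$ & Yes & any & all nodes, $t=T$\\
\midrule
Theorem~\ref{thm:sym} & $n/\sqrt t$ & No & bounded & all nodes but one, all $t$\\
Theorem~\ref{thm:diam} & $\sqrt{D/t}$ & No & bounded & each node, every second $t$\\
Theorem~\ref{thm:free} ($n\ge5$) & $1/\sqrt t+D/t$ & No & $\R^p$ & each node, bounded gaps\\
\bottomrule
\end{tabular}

\vspace{1mm}
\parbox{0.94\linewidth}{\footnotesize $^\dagger$Fixed symmetric matrix and common stepsize; network constants are suppressed. The other rows use scheduled weights and node-dependent stepsizes and suppress no network constant.}
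\end{table}

\paragraph{Related work}
\noindent\textbf{Centralized last-iterate convergence.}
The logarithmic loss of standard stepsizes is tight \cite{HLPR19}, and horizon-dependent schedules remove it \cite{JNN21,ZG25}. Kornowski and Shamir \cite{KS} proved that a polylogarithmic loss is unavoidable without the horizon; see \cite{PTJ26} for clipped methods. Our Theorem~\ref{thm:necessary} perturbs a fresh coordinate at each step, as in \cite{HLPR19}, and we claim no novelty for its single-machine case. With a second stored vector, the horizon can be removed by querying at a running average \cite{NS15,Cut19,TPWT20}. Lemma~\ref{lem:two} is a variant of that technique. Our contribution in Section~\ref{sec:constrained} is to realize it by \eqref{eq:pdsg}, with local projections and no added storage.

\noindent\textbf{Optimal decentralized methods.}
Classical subgradient schemes pay a multiplicative network factor \cite{DAW12,Ols22}. Communication lower bounds were proved in \cite{AS15,SBBLM18}, and methods with dual variables attain them \cite{LLZ20,SBBLM18}. Since \eqref{eq:pdsg} forms only convex combinations of stored vectors, we need an optimal method that never subtracts one such vector from another. We build it from known ingredients: the sum of local Moreau envelopes \cite{PW20}, accelerated proximal steps \cite{Gul92}, inner subgradient loops \cite{LLZ20}, and the pull toward the initial point that is implicit in dual averaging \cite{Nes09}. Drawbacks of averaging local proximal steps were noted in \cite{YZR21}. Theorem~\ref{thm:barrier} quantifies a related effect for all weights and stepsizes.

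\noindent\textbf{Acceleration by scheduling.}
Time-varying stochastic matrices can compute exact averages in finite time \cite{HSJ15}. Used in this way, they reduce \eqref{eq:pdsg} to a centralized method and inherit its limits. For example, predetermined stepsizes cannot take gradient descent beyond the silver exponent $\log_2(1+\sqrt2)$ \cite{JH26}. That decentralization may speed up optimization has been argued in \cite{CWW26}. We know of no earlier proof that \eqref{eq:pdsg} attains the rates above.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the model and two tools. Section~\ref{sec:constrained} treats constrained problems, and Section~\ref{sec:free} treats unconstrained ones. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes. The appendices contain two auxiliary proofs.

\paragraph{Notation}
Vectors and matrices are bold, norms are Euclidean, and $\PO$ is the projection onto $\Omega$. We write $\omega(S)=\sum_{i\in S}\omega_i$ and $\boldsymbol\alpha^t=(\alpha_1^t,\dots,\alpha_n^t)\tr$. In a rooted tree, $l\preceq j$ means that $l$ is $j$ or an ancestor of $j$, and $l\prec j$ excludes $l=j$. Throughout,
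\[
\theta_k:=\frac{2}{k+1},\qquad A_k:=\frac{k(k+1)}2,\qquad\text{so that}\quad A_k\theta_k=k,\quad A_k(1-\theta_k)=A_{k-1}.
\]

\section{Preliminaries}\label{sec:prelim}

\begin{definition}\label{def:schedule}
A \emph{schedule} is an infinite deterministic sequence $(\m W^t,\boldsymbol\alpha^t)_{t\ge0}$ such that
\begin{itemize}
\item[I.] $\m W^t$ is nonnegative and row-stochastic, and $W^t_{ij}=0$ unless $i=j$ or $\{i,j\}\in\mathcal E$;
\item[II.] $\alpha_i^t\ge0$ for all $i$.
\end{itemize}
It may depend on the graph, the masses, and the constants of the problem class. It depends neither on the objectives nor on a horizon.
\end{definition}

Two neighbors \emph{exchange} when each puts weight one on the other. In our descriptions of schedules, a node that is not mentioned keeps its vector, and a stepsize that is not mentioned is zero. A set $\cT$ of iterations has \emph{gaps at most $M$} if it meets every block of $M$ consecutive positive integers.

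All nodes start at the same deterministic point $\m x^0\in\Omega$. Let $\mathcal F_t$ be generated by the oracle answers before iteration $t$.

\begin{assum}\label{as:oracle}
Each $f_i$ is convex, and its subgradients at points of $\Omega$ have norm at most $G$. Almost surely, $\E[\m g_i^t\mid\mathcal F_t]\in\partial f_i(\m x_i^t)$ and $\E[\|\m g_i^t\|^2\mid\mathcal F_t]\le G^2$.
\end{assum}

The first tool shows that projected steps taken along the branches of a tree act like one step for $F$. On a path it is the usual estimate for incremental methods \cite{NB01}.

\begin{lemma}\label{lem:pass}
Fix a rooted tree on $\mathcal V$ and a probability vector $(q_j)$ with $m_l:=\sum_{j\succeq l}q_j\ge\sum_{j\succeq l}\omega_j$ for all $l$. Let $\gamma>0$, let $\m z\in\Omega$ be square integrable, and let $\E\|\m g_j\|^2\le G^2$ for all $j$. Define
\begin{equation}\label{eq:pass}
\m v_j=\PO\Big[\m v_j^--\gamma\frac{\omega_j}{m_j}\m g_j\Big],\qquad\tilde{\m z}=\sum_jq_j\m v_j,
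\end{equation}
where $\m v_j^-=\m z$ at the root and $\m v_j^-=\m v_l$ if $l$ is the parent of $j$. Then
\[
\E\|\tilde{\m z}-\m z^*\|^2\le\E\|\m z-\m z^*\|^2-2\gamma\,\E\Big\langle\sum_j\omega_j\m g_j,\m z-\m z^*\Big\rangle+2\gamma^2G^2 .
\]
\end{lemma}

\begin{proof}
Convexity, telescoping along branches, and nonexpansiveness of $\PO$ give
\begin{align*}
\|\tilde{\m z}-\m z^*\|^2-\|\m z-\m z^*\|^2
&\le\sum_jm_j\big(\|\m v_j-\m z^*\|^2-\|\m v_j^--\m z^*\|^2\big)\\
&\le\sum_j\Big(-2\gamma\omega_j\langle\m g_j,\m v_j^--\m z^*\rangle+\gamma^2\frac{\omega_j^2}{m_j}\|\m g_j\|^2\Big).
\end{align*}
We have $\|\m v_j^--\m z\|\le\gamma\sum_{l\prec j}(\omega_l/m_l)\|\m g_l\|$ and $\E[\|\m g_j\|\|\m g_l\|]\le G^2$. After $\m v_j^-$ is replaced by $\m z$, the second-order terms have expectation at most
\[
2\gamma^2G^2\sum_j\omega_j\sum_{l\preceq j}\frac{\omega_l}{m_l}
=2\gamma^2G^2\sum_l\frac{\omega_l}{m_l}\sum_{j\succeq l}\omega_j\le2\gamma^2G^2 .
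\]
\end{proof}

The second tool collects standard facts \cite[Chapter 6]{Beck17}.

\begin{lemma}\label{lem:moreau}
Let $f:\R^p\to\R$ be convex and $G$-Lipschitz. For $\lambda>0$ let $f^\lambda(\m c)=\min_{\m u}\{f(\m u)+\|\m u-\m c\|^2/(2\lambda)\}$, and put $f^0=f$. Then
\begin{itemize}
\item[I.] for $\lambda>0$, $f^\lambda$ is convex and has a $1/\lambda$-Lipschitz gradient;
\item[II.] the minimizer is $\m u=\m c-\lambda\nabla f^\lambda(\m c)$, and $\nabla f^\lambda(\m c)\in\partial f(\m u)$;
\item[III.] $0\le f^{\lambda}-f^{\lambda'}\le(\lambda'-\lambda)G^2/2$ for $0\le\lambda\le\lambda'$.
\end{itemize}
\end{lemma}

Part III follows from $f^\lambda(\m c)=\max_{\|\m s\|\le G}\{\langle\m s,\m c\rangle-f^\star(\m s)-\lambda\|\m s\|^2/2\}$, where $f^\star$ is the convex conjugate.

\section{Horizon-free rates for constrained problems}\label{sec:constrained}
We consider two cases. In the \emph{convex case}, $\operatorname{diam}(\Omega)\le R$ and we set $\mu=0$. In the \emph{strongly convex case}, $F$ is $\mu$-strongly convex on $\Omega$. Then $\frac\mu2\|\m z-\m z^*\|^2\le F(\m z)-F^*\le G\|\m z-\m z^*\|$, so $\|\m z-\m z^*\|\le2G/\mu$ on $\Omega$.

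Both schedules of this section run in epochs and realize the same recursion. Fix $\nu\ge1$ and put
\[
B_k=\begin{cases}G(k+2)^{3/2}/(R\sqrt\nu),&\text{convex case},\\ \mu(k+2)(k+3)/(8\nu),&\text{strongly convex case},\end{cases}
\qquad\gamma_k=\frac k{B_k},\qquad\beta_k=\frac{\nu\theta_{k+1}}{1+\nu\theta_{k+1}}.
\]
Start from $\m y_1=\m z_1=\m x^0$. In epoch $k$, each node $j$ draws one oracle answer $\m g_j$ at $\m y_k$. Let $\tilde{\m z}_k$ be given by \eqref{eq:pass} with $\m z=\m z_k$ and $\gamma=\gamma_k$, and set
\begin{equation}\label{eq:two}
\m z_{k+1}=\m y_k+(1-\beta_k)(\tilde{\m z}_k-\m y_k),\qquad
\m y_{k+1}=\m y_k+\frac{\beta_k}{\nu}(\tilde{\m z}_k-\m y_k).
\end{equation}
This update preserves the sum of the $\m z$-vector and $\nu$ copies of the $\m y$-vector. That property will allow doubly stochastic weights when $\nu=n-1$.

\begin{lemma}\label{lem:two}
Suppose Assumption~\ref{as:oracle} holds. For every $k\ge1$,
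\[
\E[F(\m y_k)]-F^*\le\begin{cases}6GR\sqrt{\nu/k},&\text{convex case},\\16\nu G^2/(\mu k),&\text{strongly convex case}.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $e_k=\E[F(\m y_k)]-F^*$, $U_k=\E\|\m y_k-\m z^*\|^2$, and $V_k=\E\|\m z_k-\m z^*\|^2$. Let $\hat{\m g}_k\in\partial F(\m y_k)$ be the $\omega$-weighted sum of the conditional means of the answers in epoch $k$. Since $\beta_k/\nu=\theta_{k+1}(1-\beta_k)$, \eqref{eq:two} gives $A_k\m y_k=A_{k-1}\m y_{k-1}+k\m z_k$. This also holds for $k=1$ with $\m y_0:=\m x^0$. The subgradient inequalities from $\m y_k$ to $\m y_{k-1}$ and to $\m z^*$, with weights $A_{k-1}$ and $k$, yield
\begin{equation}\label{eq:o2b}
A_ke_k-A_{k-1}e_{k-1}\le k\,\E\langle\hat{\m g}_k,\m z_k-\m z^*\rangle-\frac{\mu k}2U_k .
\end{equation}
The vector $\m z_k$ is determined before the answers of epoch $k$ are drawn. Hence Lemma~\ref{lem:pass} and convexity of the squared norm give
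\[
(1+\nu\theta_{k+1})V_{k+1}\le V_k-2\gamma_k\E\langle\hat{\m g}_k,\m z_k-\m z^*\rangle+2\gamma_k^2G^2+\nu\theta_{k+1}U_k .
\]
In both cases $B_{k+1}/B_k\le1+2/(k+2)\le1+\nu\theta_{k+1}$. Multiply the last inequality by $B_k/2$, add \eqref{eq:o2b}, and telescope:
\[
A_ke_k\le\frac{B_1V_1}2+\sum_{j=1}^k\Big[\frac{j^2G^2}{B_j}+\Big(\frac{\nu B_j}{j+2}-\frac{\mu j}2\Big)U_j\Big].
\]
In the convex case, $U_j,V_1\le R^2$. The right-hand side is then at most
\[
GR\sqrt\nu\Big(3+\sum_{j\le k}\big(\sqrt j+\sqrt{j+2}\big)\Big)\le3GR\sqrt\nu\,(1+k^{3/2})\le3GR\sqrt{\nu k}\,(k+1).
\]
In the strongly convex case, the coefficient of $U_j$ is $\mu(j+3)/8-\mu j/2\le0$. The right-hand side is then at most $(3+8\nu k)G^2/\mu\le8\nu(k+1)G^2/\mu$. Dividing by $A_k$ proves both bounds.
\end{proof}

\subsection{Symmetric weights}

\begin{theorem}\label{thm:sym}
Suppose Assumption~\ref{as:oracle} holds. There is a schedule of symmetric doubly stochastic matrices, and a deterministic sequence of nodes $i_t$ with $i_{t+1}\ne i_t$, such that for every $t\ge1$ and every $i\ne i_t$,
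\[
\E[F(\m x_i^t)]-F^*\le\begin{cases}12\,nGR/\sqrt t,&\text{convex case},\\64\,n^2G^2/(\mu t),&\text{strongly convex case}.\end{cases}
\]
\end{theorem}

\begin{proof}
Take $\nu=n-1$. Let $j_0,j_1,\dots,j_{2\nu}=j_0$ be a depth-first tour of a spanning tree. At the start of epoch $k$, node $j_0$ holds $\m z_k$ and all other nodes hold $\m y_k$. The epoch consists of two tours. In step $r$ of a tour only $j_{r-1}$ and $j_r$ interact. We let $i_t$ be the current position of the tour.

In the first tour the two nodes exchange. The first time that a node $j$ occurs among $j_1,\dots,j_{2\nu}$, it also uses the stepsize $\gamma_k\omega_j$. Just before this step it holds $\m y_k$, so its oracle answer is taken at $\m y_k$ and applied to the traveling vector. This is \eqref{eq:pass} for the path that lists the nodes in the order of their steps, with $q$ concentrated at the last node and all $m_j=1$. After the tour, $j_0$ holds $\tilde{\m z}_k$ and the other nodes hold $\m y_k$.

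The second tour uses zero stepsizes. Put $\zeta=\beta_k/\nu$ and $\m d=\tilde{\m z}_k-\m y_k$. When the tour enters its $l$th new node, $1\le l\le\nu$, the two nodes use the block
\[
\begin{pmatrix}\epsilon_l&1-\epsilon_l\\1-\epsilon_l&\epsilon_l\end{pmatrix},\qquad\epsilon_l=\frac{\zeta}{1-(l-1)\zeta}\in(0,1).
\]
In all other steps they exchange. By induction, just before the $l$th entry the traveling vector is $\m y_k+(1-(l-1)\zeta)\m d$, and the new node still holds $\m y_k$. Afterward $j_{r-1}$ holds $\m y_k+\zeta\m d=\m y_{k+1}$, and $j_r$ holds $\m y_k+(1-l\zeta)\m d$. At the end, $j_0$ holds $\m z_{k+1}$ and the other $\nu$ nodes hold $\m y_{k+1}$.

Thus, if $4\nu(k-1)<t\le4\nu k$, every node other than $i_t$ holds $\m y_k$ or $\m y_{k+1}$. Apply Lemma~\ref{lem:two} with $k\ge t/(4\nu)$.
\end{proof}

\subsection{Row-stochastic weights}
Row-stochastic weights can copy a vector, so all branches of a tree can be processed at once.

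\begin{theorem}\label{thm:diam}
Suppose Assumption~\ref{as:oracle} holds. Fix a node $o$, and let $d_i$ be the distance from $o$ to $i$. There is a schedule such that for every node $i$ and every $t\ge1$ with $t\equiv d_i\pmod2$,
\[
\E[F(\m x_i^t)]-F^*\le\begin{cases}14\,GR\sqrt{D/t},&\text{convex case},\\80\,G^2D/(\mu t),&\text{strongly convex case}.\end{cases}
\]
\end{theorem}

\begin{proof}
Take $\nu=1$ and a breadth-first tree rooted at $o$, of depth $h\le D$. Fix a child $o'$ of $o$. Put $q_o=0$, $q_{o'}=\omega_o+\omega_{o'}$, and $q_j=\omega_j$ otherwise. This vector satisfies the hypothesis of Lemma~\ref{lem:pass}. An epoch has $N=2h+2$ steps, and $r=0,\dots,N$ denotes time within it. We maintain that, at time $0$ of epoch $k$, node $o$ holds $\m y_k$ and node $o'$ holds $\m z_k$.

The deterministic weights are defined through an auxiliary random walk. Draw a target $I$ with law $q$, and set $J_0=o'$ and $J_1=o$. The walk descends to $I$, which it reaches at time $d_I+1$. It then climbs back to $o$ and afterward alternates between $o'$ and $o$. Always $d_{J_r}\not\equiv r\pmod 2$ and $J_{N-1}=o$. Since $d_I\ge1$, the event $J_{d_j+1}=j$ occurs exactly when $j\preceq I$. It therefore has probability $m_j$.

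The step from $r$ to $r+1$ is as follows.
\begin{itemize}
\item[(a)] A node $j$ with $d_j\equiv r+1\pmod2$ copies the vector of its parent. For this purpose the parent of $o$ is $o'$.
\item[(b)] If $r\le N-2$ and $\mathbb P(J_{r+1}=j)>0$, node $j$ uses the weights $W_{jl}=\mathbb P(J_r=l\mid J_{r+1}=j)$. Its stepsize is $\gamma_k\omega_j/m_j$ if $r=d_j$ and zero otherwise.
\item[(c)] If $r=N-1$, nodes $o$ and $o'$ instead each put weight $\beta_k$ on themselves and $1-\beta_k$ on the other.
\end{itemize}
Rules (a) and (b) concern nodes of opposite parity, so they do not conflict.

By (a), node $j$ holds $\m y_k$ at times $d_j,d_j+2,\dots,d_j+N-2$, counted from the start of epoch $k$. In particular, the answer that it uses in (b) is taken at $\m y_k$. In that step its only weight is on its parent, or on $o'$ if $j=o$. By induction on the depth, node $j$ holds the vector $\m v_j$ of \eqref{eq:pass} at time $d_j+1$.

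Let $\bar{\m x}^r=\sum_j\mathbb P(J_r=j)\m x_j^r$. The weights in (b) preserve this mean, and the projection is inactive when the stepsize is zero. Hence $\bar{\m x}^{r+1}=\bar{\m x}^r+\sum_{j:d_j=r}m_j(\m v_j-\m v_j^-)$ for $r\le N-2$, and
\[
\m x_o^{N-1}=\bar{\m x}^{N-1}=\m z_k+\sum_jm_j(\m v_j-\m v_j^-)=\sum_jq_j\m v_j=\tilde{\m z}_k .
\]
At time $N-1$, node $o'$ holds $\m y_k$. Rule (c) therefore places $\m y_{k+1}$ at $o$ and $\m z_{k+1}$ at $o'$, as required.

In global time, node $i$ holds $\m x^0=\m y_1$ at the times $t<d_i$ with $t\equiv d_i\pmod 2$. Thus at every time $t$ of this parity it holds some $\m y_k$ with $t\le kN+h\le5Dk$. Lemma~\ref{lem:two} completes the proof.
\end{proof}

\begin{remark}
The points $\m y_k$ are time averages of the points $\m z_k$. The mixing step performs this averaging, and the result is the iterate that the node holds and at which it queries its oracle. In the convex case both schedules satisfy $\max_i\alpha_i^t=\cO(t^{-1/2})$.
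\end{remark}

\section{A network-independent leading term for unconstrained problems}\label{sec:free}
Let $\Omega=\R^p$, $n\ge5$, and $\|\m x^0-\m z^*\|\le R$. We first show that groups of nearby nodes can pool their vectors and execute simple programs. We then give a program that attains the optimal rate.

Choose a maximal set of centers at pairwise distance at least $9$, and run a breadth-first search from all of them simultaneously. This splits $\mathcal V$ into rooted trees of depth at most $8$, which we call \emph{clusters}. A cluster contains the ball of radius $4$ about its center, so it has at least five nodes. For a cluster $C$, put $f_C=\sum_{i\in C}\omega_if_i/\omega(C)$. Then $F=\sum_C\omega(C)f_C$.

\begin{lemma}\label{lem:machine}
Each cluster can maintain five vectors, called registers, which initially equal $\m x^0$. For distinct registers $\m r,\m r'$, each of the following instructions is realized in all clusters simultaneously by at most $C_0$ iterations of \eqref{eq:pdsg}, where $C_0$ is an absolute constant. No register other than $\m r$ changes.
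\begin{itemize}
\item[I.] \emph{Mix:} $\m r\leftarrow(1-\theta)\m r+\theta\m r'$, where $\theta\in[0,1]$.
\item[II.] \emph{Step:} $\m r\leftarrow\m r-\alpha\m g_C(\m r')$, where $\alpha\ge0$, $\m g_C(\m r')=\sum_{i\in C}\omega_i\m g_i/\omega(C)$, and $\m g_i$ is a new oracle answer of node $i$ at $\m r'$.
\item[III.] \emph{Transfer:} given disjoint families of sending and receiving clusters, each receiver replaces $\m r$ by a prescribed convex combination of its own $\m r$ and those of adjacent senders.
\item[IV.] \emph{Display:} every node holds $\m r$ at some predetermined iteration, and $\m r$ is unchanged.
\end{itemize}
Moreover, at most $2D$ transfers replace $\m r$ in every cluster by its average over clusters with weights $\omega(C)$.
\end{lemma}

\begin{proof}
The first five nodes $o_1,\dots,o_5$ of a cluster in breadth-first order form a connected \emph{core}, which holds the registers. Any rearrangement of the registers takes at most $4+3+2+1$ exchanges: bring the correct register to a leaf of the core and recurse.

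Let the \emph{zone} $Z_b$ consist of $o_b$ and the non-core nodes whose nearest core ancestor is $o_b$. It is a tree of depth at most $8$. To \emph{load} a register into $Z_b$, move it to $o_b$ and copy it down the zone. To \emph{collect} $Z_b$ with a probability vector $(q_j)$, proceed upward by levels. Each node whose subtree has positive $q$-mass takes the $q$-weighted mean over that subtree, which is a convex combination of its own vector and those of its children. In the end $o_b$ holds $\sum_jq_j\m x_j$. Both operations take a bounded number of iterations and preserve the other four registers. Idle iterations keep the clusters synchronized.

For I, move the two registers to adjacent core nodes and use one mixing step. For IV, load $\m r$ into each zone in turn.

For II, treat the five zones in turn. Load $\m r'$ into $Z_b$, and rearrange the core so that $o_b$ holds $\m r'$ and a core neighbor holds $\m r$. Let $m_j$ be the fraction of the nodes of $Z_b$ that lie in the subtree of $j$, and put $a_j=\alpha\omega_j/(\omega(C)m_j)$. Let $o_b$ and this neighbor exchange while $o_b$ uses the stepsize $a_{o_b}$. Then, level by level, every other node $j$ of the zone takes its parent's vector and uses the stepsize $a_j$. Each node holds $\m r'$ when it queries, so $j$ ends with $\m r-\sum_{l\in Z_b,\,l\preceq j}a_l\m g_l$. Collecting with uniform weights gives $\m r-\sum_{l\in Z_b}m_la_l\m g_l$. This is the required contribution of $Z_b$.

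For III, fix one connecting edge for each adjacent sender--receiver pair. Sort these edges into $25$ groups by the zone indices of their endpoints. For one group, senders and receivers load $\m r$ into the respective zones, the receiving endpoints take one mixing step, and the receivers collect. This realizes any convex combination of the receiver's register and the registers of the senders in the group. Indeed, let $q_j$ be the total coefficient of the senders attached at $j$, with the receiver's own coefficient added at the root of the zone, and let $j$ mix in proportion to these coefficients. Forming a running weighted mean over the groups gives the prescribed combination.

Finally, contracting the clusters gives a connected graph of diameter at most $D$. Gather the weighted mean along a breadth-first tree of that graph, using one transfer per level, and copy it back down.
\end{proof}

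Call the registers $\m y,\m z,\m u,\m v$, and let the fifth keep $\m x^0$. Put $\eta=R/(7G)$. Round $k=1,2,\dots$ of the program is
\begin{equation}\label{eq:program}
\begin{aligned}
&\text{1.}\quad\m z\leftarrow(1-1/k)\m z+\m x^0/k,\qquad\m v\leftarrow\m z;\\
&\text{2.}\quad\text{for }j=1,\dots,k:\quad\m u\leftarrow(1-\theta_k)\m y+\theta_k\m v,\\
&\hspace{10.3em}\m v\leftarrow(1-\theta_j)\m v+\theta_j\m z-2\eta\theta_j\m g_C(\m u);\\
&\text{3.}\quad\text{replace }\m v\text{ by its weighted average over the clusters};\\
&\text{4.}\quad\m z\leftarrow(\m z+\m v)/2,\qquad\m y\leftarrow(1-\theta_k)\m y+\theta_k\m z .
\end{aligned}
\end{equation}
It consists of $\cO(k+D)$ instructions. The registers $\m y$ and $\m z$ always agree across clusters. Given the past at the start of a step instruction, $\m g_C(\m u)$ has mean in $\partial f_C(\m u)$ and second moment at most $G^2$.

Line 2 estimates the gradient of a Moreau envelope of $f_C$. The error of this estimate has norm of order $k^{-1/2}$, which would be too large if treated as a bias. The next lemma shows that its mean violates the subgradient inequality by only $\cO(\lambda/k)$.

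\begin{lemma}\label{lem:inner}
Let $f$ be convex and $G$-Lipschitz, and fix $\m c\in\R^p$ and $\lambda>0$. Put $\m s_0=\m0$ and
\[
\m u_j=\m c-\lambda\m s_{j-1},\qquad\m s_j=(1-\theta_j)\m s_{j-1}+\theta_j\m g_j,\qquad1\le j\le k,
\]
where, given the past, $\m g_j$ has mean in $\partial f(\m u_j)$ and second moment at most $G^2$. With $\varepsilon=8\lambda G^2/(k+1)$,
\begin{align}
&\lambda\,\E\|\m s_k-\nabla f^\lambda(\m c)\|^2\le\varepsilon,\label{eq:inner1}\\
&f^\lambda(\m c')\ge f^\lambda(\m c)+\langle\E\m s_k,\m c'-\m c\rangle-\varepsilon\qquad\text{for all }\m c'\in\R^p.\label{eq:inner2}
\end{align}
\end{lemma}

\begin{proof}
Put $\rho_j=j/A_k$. Then $\sum_j\rho_j=1$ and $\m s_k=\sum_j\rho_j\m g_j$. Also $\E\|\m s_j\|^2\le G^2$ for all $j$.

Let $\m s_*=\nabla f^\lambda(\m c)\in\partial f(\m c-\lambda\m s_*)$. Monotonicity of $\partial f$ gives $\E\langle\m g_j-\m s_*,\m s_{j-1}-\m s_*\rangle\le0$. Therefore
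\[
\E\|\m s_j-\m s_*\|^2\le(1-\theta_j)^2\E\|\m s_{j-1}-\m s_*\|^2+4\theta_j^2G^2 .
\]
Since $\theta_1=1$, unrolling gives $\E\|\m s_k-\m s_*\|^2\le4G^2\sum_j\rho_j^2\le4G^2\rho_k$. This is \eqref{eq:inner1}.

Expanding $A_j\|\m s_j\|^2-A_{j-1}\|\m s_{j-1}\|^2$ and summing over $j$ gives the identity
\begin{equation}\label{eq:identity}
\|\m s_k\|^2=\sum_j\rho_j\big(2\langle\m g_j,\m s_{j-1}\rangle-\|\m s_{j-1}\|^2\big)+\sum_j\rho_j\theta_j\|\m g_j-\m s_{j-1}\|^2 .
\end{equation}
As $\rho_j\theta_j\le2/A_k$, the last sum has expectation at most $16G^2/(k+1)=2\varepsilon/\lambda$. Let $\m u'$ attain the minimum that defines $f^\lambda(\m c')$. Using $f(\m u_j)\ge f^\lambda(\m c)-\frac\lambda2\|\m s_{j-1}\|^2$ and then \eqref{eq:identity}, we obtain
\begin{align*}
f(\m u')&\ge\E\sum_j\rho_j\big(f(\m u_j)+\langle\m g_j,\m u'-\m u_j\rangle\big)\\
&\ge f^\lambda(\m c)+\E\langle\m s_k,\m u'-\m c\rangle+\frac\lambda2\E\sum_j\rho_j\big(2\langle\m g_j,\m s_{j-1}\rangle-\|\m s_{j-1}\|^2\big)\\
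&\ge f^\lambda(\m c)+\E\Big[\langle\m s_k,\m u'-\m c\rangle+\frac\lambda2\|\m s_k\|^2\Big]-\varepsilon .
\end{align*}
Adding the expectation of $\|\m c'-\m u'\|^2/(2\lambda)\ge\langle\m s_k,\m c'-\m u'\rangle-\frac\lambda2\|\m s_k\|^2$ proves \eqref{eq:inner2}.
\end{proof}

\begin{lemma}\label{lem:outer}
Suppose Assumption~\ref{as:oracle} holds. Let $\m y_k$ be the register $\m y$ after $k\ge0$ rounds of \eqref{eq:program}. Then $\E[F(\m y_k)]-F^*\le15GR/(k+1)$.
\end{lemma}

\begin{proof}
The case $k=0$ follows from Lipschitz continuity. Let $\hat{\m z}_k$ and $\m z_k$ be the values of $\m z$ after lines 1 and 4 of round $k$, with $\m z_0=\m x^0$. Define
\[
\m c_k=(1-\theta_k)\m y_{k-1}+\theta_k\hat{\m z}_k,\quad\lambda_k=2\eta\theta_k,\quad\Phi_k=\sum_C\omega(C)f_C^{\lambda_k},\quad\varepsilon_k=\frac{8\lambda_kG^2}{k+1}.
\]
Writing $\m v=\hat{\m z}_k-2\eta\m s_j$ turns line 2 into the recursion of Lemma~\ref{lem:inner} for $f_C$, $\m c_k$, and $\lambda_k$. Let $\bar{\m s}$ be the weighted average of the final vectors $\m s_k$ of the clusters. Then
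\[
\m z_k=\hat{\m z}_k-\eta\bar{\m s},\qquad\m y_k=\m c_k-\frac{\lambda_k}2\bar{\m s}.
\]
Let $\E_k$ denote expectation given the first $k-1$ rounds. By averaging over clusters, \eqref{eq:inner1} and \eqref{eq:inner2} hold under $\E_k$ for $\Phi_k$, $\bar{\m s}$, and $\varepsilon_k$.

Smoothness of $\Phi_k$ and $\langle\bar{\m s}-\nabla\Phi_k(\m c_k),\bar{\m s}\rangle\le\|\bar{\m s}-\nabla\Phi_k(\m c_k)\|^2+\|\bar{\m s}\|^2/4$ give
\begin{align}
\E_k\Phi_k(\m y_k)&\le\Phi_k(\m c_k)+\E_k\Big[-\frac{\lambda_k}2\langle\nabla\Phi_k(\m c_k),\bar{\m s}\rangle+\frac{\lambda_k}8\|\bar{\m s}\|^2\Big]\notag\\
&\le\Phi_k(\m c_k)-\frac{\theta_k\eta}2\E_k\|\bar{\m s}\|^2+\frac{\varepsilon_k}2 .\label{eq:descent}
\end{align}
Apply \eqref{eq:inner2} at $\m c'=(1-\theta_k)\m y_{k-1}+\theta_k\m z^*$. By convexity and $\Phi_k(\m z^*)\le F^*$,
\[
\Phi_k(\m c_k)\le(1-\theta_k)\Phi_k(\m y_{k-1})+\theta_kF^*+\theta_k\E_k\langle\bar{\m s},\hat{\m z}_k-\m z^*\rangle+\varepsilon_k .
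\]
Combine this with \eqref{eq:descent}, complete the square, and multiply by $A_k$:
\begin{equation}\label{eq:accel}
\begin{aligned}
A_k\E_k[\Phi_k(\m y_k)-F^*]\le{}&A_{k-1}\big(\Phi_k(\m y_{k-1})-F^*\big)+\tfrac32A_k\varepsilon_k\\
&+\frac k{2\eta}\big(\|\hat{\m z}_k-\m z^*\|^2-\E_k\|\m z_k-\m z^*\|^2\big).
\end{aligned}
\end{equation}
Since $\lambda_k=4\eta/(k+1)$, we have $\frac32A_k\varepsilon_k\le24\eta G^2$. Lemma~\ref{lem:moreau} gives $A_{k-1}(\Phi_k-\Phi_{k-1})\le\eta G^2$ for $k\ge2$. Line 1 gives $k\|\hat{\m z}_k-\m z^*\|^2\le(k-1)\|\m z_{k-1}-\m z^*\|^2+R^2$. Hence
\[
\Psi_k:=A_k\E[\Phi_k(\m y_k)-F^*]+\frac k{2\eta}\E\|\m z_k-\m z^*\|^2
\]
satisfies $\Psi_0=0$ and $\Psi_k\le\Psi_{k-1}+R^2/(2\eta)+25\eta G^2$. Finally, $F\le\Phi_k+\lambda_kG^2/2$, so
\[
\E[F(\m y_k)]-F^*\le\frac{R^2/\eta+52\eta G^2}{k+1}\le\frac{15GR}{k+1}.
\]
\end{proof}

\begin{theorem}\label{thm:free}
There are absolute constants $M$ and $C_1$ with the following property. Let $n\ge5$, $\Omega=\R^p$, and $\|\m x^0-\m z^*\|\le R$, and suppose Assumption~\ref{as:oracle} holds. There is a schedule, and for each node $i$ a deterministic set $\cT_i$ with gaps at most $M$, such that
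\[
\E[F(\m x_i^t)]-F^*\le C_1GR\Big(\frac1{\sqrt t}+\frac Dt\Big)\qquad\text{for all }t\in\cT_i .
\]
\end{theorem}

\begin{proof}
Realize \eqref{eq:program} by Lemma~\ref{lem:machine}, and display $\m y$ after every mix, step, and transfer. Let $\cT_i$ be the set of iterations at which node $i$ holds the displayed register. Its gaps are at most $3C_0$. If $k$ rounds are complete at time $t\in\cT_i$, then $\m x_i^t=\m y_k$ and $t\le C'(k+1)(k+1+D)$ for an absolute constant $C'$. Thus $1/(k+1)\le\max\{\sqrt{2C'/t},\,2C'D/t\}$, and Lemma~\ref{lem:outer} applies.
\end{proof}

Nesterov's method \cite{Nes83} can be written with the same instructions.

\begin{corollary}\label{cor:smooth}
Let $n\ge5$, $\Omega=\R^p$, and $\|\m x^0-\m z^*\|\le R$. In place of Assumption~\ref{as:oracle}, suppose that each $f_i$ is convex and differentiable, that $\m g_i^t=\nabla f_i(\m x_i^t)$, and that $\nabla F$ is $L$-Lipschitz. There are a schedule and sets $\cT_i$ with gaps at most $M$ such that $F(\m x_i^t)-F^*\le C_2LR^2D^2/t^2$ for all $t\in\cT_i$, where $C_2$ is an absolute constant.
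\end{corollary}

\begin{proof}
Put $\eta_k=k/(2L)$. In round $k$, set $\m u\leftarrow(1-\theta_k)\m y+\theta_k\m z$ and $\m z\leftarrow\m z-\eta_k\nabla f_C(\m u)$. Then average $\m z$ over the clusters and set $\m y\leftarrow(1-\theta_k)\m y+\theta_k\m z$. Since $L\theta_k\eta_k\le1$, the final bound in \eqref{eq:descent} holds with $\Phi_k=F$, $\bar{\m s}=\nabla F(\m u)$, $\eta=\eta_k$, $\hat{\m z}_k=\m z_{k-1}$, and $\varepsilon_k=0$. Hence so does \eqref{eq:accel}. Telescoping gives $F(\m y_k)-F^*\le LR^2/A_k$ for $k\ge1$, and $F(\m y_0)-F^*\le LR^2/2$. A round takes $\cO(D)$ iterations. Display $\m y$ as before.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Dependence on the network}
Call the network \emph{$(\delta,\Delta)$-separated} if there are node sets $S_+$ and $S_-$, each of mass at least $\delta$, at distance at least $\Delta\ge1$. For uniform masses on paths, rings, and grids of fixed dimension, both $\delta$ and $\Delta/D$ can be bounded below by constants. On every graph there are masses for which $\delta=1/3$ and $\Delta=D$.

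\begin{theorem}\label{thm:barrier}
Let the network be $(\delta,\Delta)$-separated, and let $T\ge1$. In each case of Section~\ref{sec:constrained} there is an instance in $\R^2$, with exact gradients and satisfying Assumption~\ref{as:oracle}, with the following property. For all weights and stepsizes that satisfy I and II of Definition~\ref{def:schedule}, even if chosen adaptively, every $\m z$ in the convex hull of $\{\m x_i^t:i\in\mathcal V,\ t\le T\}$ satisfies
\[
F(\m z)-F^*\ge\begin{cases}\dfrac{\delta GR}{12}\min\{1,\sqrt{\Delta/T}\},&\text{convex case},\\[2mm]\dfrac{\delta^2G^2}{256\mu}\min\{1,\Delta/T\},&\text{strongly convex case}.\end{cases}
\]
In the convex case the local objectives are linear.
\end{theorem}

\begin{proof}
Let $\phi>0$ satisfy $\phi^2=\frac18\min\{1,\Delta/T\}$. For $\rho>0$, take the triangle $\Omega=\{\m z:|z_2|\le\phi z_1,\ z_1\le\rho\}$ and $\m x^0=(\rho,0)$. Put
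\[
c_i=\max\{1-2\operatorname{dist}(i,S_+)/\Delta,\,-1\},\qquad\m a_i=(1,\phi c_i).
\]
Then $c_i=\pm1$ on $S_\pm$, and $|c_i-c_j|\le2/\Delta$ for neighbors. Let $\kappa_i=G\delta/(2\omega(S_\pm))$ on $S_\pm$ and $\kappa_i=0$ elsewhere. Define $f_i(\m z)=\kappa_i(\psi(\m z)-c_iz_2)$, where
\begin{align*}
\psi(\m z)&=\phi z_1,&\rho&=R/2&&\text{in the convex case},\\
\psi(\m z)&=\phi\|\m z\|^2/(4\rho),&\rho&=G\delta\phi/(2\mu)&&\text{in the strongly convex case}.
\end{align*}
Then $F=G\delta\psi$, $F^*=0$, and $\operatorname{diam}(\Omega)\le2\rho$. In the second case $F(\m z)=\frac\mu2\|\m z\|^2$. On $\Omega$ we have $\|\nabla\psi\|\le\phi$ and $\langle\m a_i,\nabla\psi\rangle\le\phi$. Hence $\|\nabla f_i\|\le G$ and $\langle\m a_i,\nabla f_i\rangle\le\kappa_i\phi(1-c_i^2)=0$.

We claim that
\begin{equation}\label{eq:invariant}
\langle\m a_i,\m x_i^t\rangle\ge\rho\,(1-\phi^2-2\phi^2t/\Delta)\qquad\text{for all }i\text{ and }t .
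\end{equation}
This holds at $t=0$. For $\m z\in\Omega$ and neighbors $i,j$, we have $|\langle\m a_i-\m a_j,\m z\rangle|\le2\phi^2\rho/\Delta$. So the mixed vector at node $i$ satisfies the bound for $t+1$. The gradient step does not decrease its inner product with $\m a_i$.

It remains to consider the projection. If the projected point has $z_1=\rho$, its inner product with $\m a_i$ is at least $\rho(1-\phi^2)$. Otherwise the projection adds a nonnegative combination of the inward normals $(\phi,\pm1)$. Their inner products with $\m a_i$ are $\phi(1\pm c_i)\ge0$. This proves \eqref{eq:invariant}.

For $t\le T$ the right-hand side of \eqref{eq:invariant} is at least $5\rho/8$. So every iterate up to time $T$, and every convex combination of them, has $z_1\ge5\rho/8-\phi^2\rho\ge\rho/2$. Therefore $F(\m z)\ge G\delta\phi R/4$ in the first case and $F(\m z)\ge\mu\rho^2/8$ in the second. Substituting $\phi$ and $\rho$ gives the result.
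\end{proof}

For unconstrained problems we compare with a much larger class. In a \emph{linear-span method}, each node stores a linear subspace, initially $\{\m0\}$. In one iteration it queries a subgradient at a point of this subspace. It then replaces the subspace by the span of the answer, its own subspace, and those of its neighbors. The following bound is known in essence \cite{NY83,AS15,SBBLM18}. Appendix~\ref{app:span} verifies it in our notation.

\begin{proposition}\label{prop:span}
Let the network be $(\delta,\Delta)$-separated, and let $T\ge1$. There is an unconstrained instance that satisfies Assumption~\ref{as:oracle} and $\|\m z^*\|\le R$ on which every vector $\m z$ stored by a linear-span method at time $T$ obeys
\[
F(\m z)-F^*\ge GR\max\Big\{\frac1{\sqrt{T+1}},\ \frac{\delta}{T/\Delta+2}\Big\}.
\]
\end{proposition}

Suppose that $\delta$ and $\Delta/D$ are bounded below and that $t\ge D$. Then the best rate of PDSG is of order $GR\sqrt{D/t}$ on bounded domains and of order $GR(1/\sqrt t+D/t)$ without constraints, the latter for $n\ge5$. Knowing the horizon improves neither order.

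\subsection{Necessity of staggered times, uncoordinated stepsizes, and varying weights}
Fix a schedule and constants $G,R$. Let (U) be the class of instances with $\Omega=\R^p$ and $\|\m x^0-\m z^*\|\le R$. Let (B) be the class with $\operatorname{diam}(\Omega)\le R$. In both classes Assumption~\ref{as:oracle} holds and $p$ is arbitrary. By rescaling we may take $G=R=1$.

For the chosen class and a probability vector $\boldsymbol\pi$ on $\mathcal V$, let $\err(T,\boldsymbol\pi)$ be the supremum of $\E[F(\sum_i\pi_i\m x_i^T)]-F^*$. Write $\err_i(T)$ when $\boldsymbol\pi$ is concentrated at $i$. By convexity, $\err(T,\boldsymbol\pi)\le\max_i\err_i(T)$. For $s<T$, define the effective stepsizes
\[
H_s=\boldsymbol\pi\tr\m W^{T-1}\cdots\m W^{s+1}\boldsymbol\alpha^s,\qquad S_s=\sum_{r=s}^{T-1}H_r .
\]

\begin{lemma}\label{lem:instances}
In both classes, $\err(T,\boldsymbol\pi)\ge\frac14\min\{1,1/S_0\}$. Moreover, let $0\le s_0<T$, and in class \textup{(B)} assume that $\sum_{s=s_0}^{T-1}\max_i\alpha_i^s\le1/2$. If $\beta>32\err(T,\boldsymbol\pi)$, then
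\begin{equation}\label{eq:Q}
Q(\beta):=\sum_{s=s_0}^{T-1}\frac{H_s^2}{S_s+\beta}<\beta .
\end{equation}
\end{lemma}

\begin{proof}
All nodes have the objective $F$. For the first claim take $F(z)=a\max\{z,0\}$ with $a=\min\{1,1/(2S_0)\}$, the start $x^0=1$, and $\Omega=\R$ or $[0,1]$. Subgradients lie in $[0,a]$, and the projection never decreases an iterate. So $\sum_i\pi_ix_i^T\ge1-aS_0\ge1/2$, and the error is at least $a/2$.

For the second claim, suppose that $Q(\beta)\ge\beta$. Since $Q$ is continuous and nonincreasing, we may increase $\beta$ until $Q(\beta)=\beta$. Use one coordinate for each $s\in[s_0,T)$, and let
\[
F(\m z)=\sum_sa_s\max\{z_s,0\},\qquad a_s=\frac{H_s}{4(S_s+\beta)},\qquad\m x^0=\m0 .
\]
Then $\sum_sa_s^2\le Q(\beta)/(16\beta)=1/16$. The oracle returns the subgradient with coordinates $a_s1_{\{z_s>0\}}$. At iteration $s\in[s_0,T)$ it also subtracts $\xi_s/2$ from coordinate $s$, where the $\xi_s$ are independent uniform signs shared by the nodes. All answers have norm at most one. In class (B) take the ball of radius $1/2$ about the origin. By the stepsize hypothesis, the projection is inactive up to time $T$.

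Coordinate $s$ is zero at all nodes until iteration $s$. Afterward its subgradient is at most $a_s$. The weights are nonnegative, so if $\xi_s=1$, coordinate $s$ of $\sum_i\pi_i\m x_i^T$ is at least $H_s/2-a_sS_s\ge H_s/4$. Hence $\err(T,\boldsymbol\pi)\ge\frac18\sum_sa_sH_s=\beta/32$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:necessary}
Fix a schedule and a set $\cT$ with bounded gaps. Consider class \textup{(U)}, or class \textup{(B)} under the assumption that $\max_i\alpha_i^t=\cO(t^{-\chi})$ for some $\chi\in(0,1]$. Then:
\begin{itemize}
\item[I.] $\limsup_{t\in\cT,\,t\to\infty}\sqrt{t/\ln t}\,\max_i\err_i(t)>0$.
\item[II.] If $\alpha_i^t$ does not depend on $i$, or if $\m W^t$ is one fixed primitive matrix, then $\limsup_{t\in\cT,\,t\to\infty}\sqrt{t/\ln t}\,\err_i(t)>0$ for every node $i$.
\end{itemize}
If $\cT$ contains all iterations, I holds in class \textup{(B)} without the decay assumption.
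\end{theorem}

\begin{proof}
In each situation we choose times $T_0<T_1<\cdots$ in $\cT$ with $T_l-T_{l-1}\le M$ for some $M$, probability vectors $\boldsymbol\pi_l$, numbers $h_s\ge0$, and a constant $c>0$. They are chosen so that the effective stepsizes $H_s^l$ of $(T_l,\boldsymbol\pi_l)$ satisfy
\begin{equation}\label{eq:compare}
H_s^l\le h_s\quad(s<T_l),\qquad H_s^l\ge c\,h_s\quad(s<T_{l-1}).
\end{equation}
For I, there are probability vectors $\m p^t$ with $(\m p^t)\tr=(\m p^{t+1})\tr\m W^t$ for all $t$. To obtain them, solve this recursion backward from larger and larger times and pass to a diagonal subsequence. Take $\boldsymbol\pi_l=\m p^{T_l}$, $h_s=(\m p^{s+1})\tr\boldsymbol\alpha^s$, and $c=1$.

For II, let $\boldsymbol\pi_l$ be concentrated at $i$, and put $h_s=\max_j\alpha_j^s$. With common stepsizes, $H_s^l=h_s$. With a primitive matrix $\m W$, choose $M_0$ and $c>0$ such that all entries of $\m W^{M_0}$ are at least $c$. The same then holds for higher powers, and it suffices to thin $\cT$ so that $T_l-T_{l-1}\ge M_0$.

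Let $e_l=\err(T_l,\boldsymbol\pi_l)$, and suppose for contradiction that $e_l=o(\sqrt{\ln l/l})$. Put
\[
b_k=\sum_{T_{k-1}\le s<T_k}h_s,\qquad b_{k:l}=b_k+\dots+b_l .
\]
Take $\chi=1$ in class (U). For large $N$, let $m=\lceil N^{\chi/2}\rceil$ and $\beta=33\sup_{l\ge N}e_l=o(\sqrt{\ln N/N})$. The first claim of Lemma~\ref{lem:instances} shows that $\beta>0$. We apply \eqref{eq:Q} only to windows that start at or after $T_N$ and have length at most $M(m+1)$. In class (B) their stepsize sums are $\cO(N^{-\chi/2})$, so the hypothesis of that lemma holds.

First use the window $[T_{l-1},T_{l+1})$ for $l>N$. By Cauchy--Schwarz, the sum $\sigma$ of $H_s^{l+1}$ over this window satisfies $\sigma^2\le2M\beta(\sigma+\beta)$. Hence $\sigma\le(2M+1)\beta$, and \eqref{eq:compare} gives
\[
b_l\le K_1\beta,\qquad K_1:=(2M+1)/c .
\]
Next let $N'\ge N$ and $N'<l\le N'+m$, and use the window $[T_{N'},T_{l+1})$. For $s$ in a block $k\le l$ of this window, $S_s+\beta\le b_{k:l}+b_{l+1}+\beta\le(K_1+1)(b_{k:l}+\beta)$. Also, the sum of $(H_s^{l+1})^2$ over block $k$ is at least $c^2b_k^2/M$. Therefore
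\[
\sum_{k=N'+1}^l\frac{b_k^2}{b_{k:l}+\beta}\le\frac{M(K_1+1)}{c^2}\,\beta .
\]
Lemma~\ref{lem:blocks} now gives $b_{N'+1:N'+m}=\cO(\beta m/\ln m)$, with a constant independent of $N$ and $N'$. Covering $(N,2N]$ by such ranges gives $b_{N+1:2N}=\cO(\beta N/\ln N)=o(\sqrt{N/\ln N})$. Summing over dyadic $N$ yields $\sum_{s<T_l}h_s=o(\sqrt{l/\ln l})$. The first claim of Lemma~\ref{lem:instances} then implies $e_l\sqrt{l/\ln l}\to\infty$, a contradiction. Since $T_l$ is of order $l$, this proves I and II.

For the last statement, take $F(z)=|z|$ on $[-\frac12,\frac12]$ and $x^0=0$. At the origin, let the oracle return zero before iteration $t$ and a uniform sign at iteration $t$. Then $\err_i(t+1)\ge\min\{\alpha_i^t,1/2\}$. If I failed for the set of all iterations, the decay assumption would therefore hold with $\chi=1/4$, and the case already proved gives a contradiction.
\end{proof}

The mixing matrices in \cite{WYDW26} are fixed and primitive. Part II thus shows that, in that model and under the hypotheses of the theorem, no stepsize design removes the horizon.

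\section{Conclusion}\label{sec:conclusion}
With scheduled weights and node-dependent stepsizes, the classical decentralized subgradient iteration attains optimal last-iterate rates in $t$ without a horizon and without added storage, provided that the nodes are read at staggered times. For unconstrained nonsmooth problems on networks with at least five nodes and two constant-mass sets at distance of order $D$, it matches the lower bound for all linear-span methods. With constraints, its local projections force the slower rate $\sqrt{D/t}$ on such networks, and this rate is attained.

The schedules are computed from the whole graph and require synchronous, reliable links. The constants in Section~\ref{sec:free} are large, and we make no claim about practical performance. Two questions are left open. One is the optimal constrained rate on networks that are not separated at the scale of their diameter, such as expanders with uniform masses. The other is whether the decay assumption in Theorem~\ref{thm:necessary} can always be dropped.

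\appendix

\section{A key lemma}

\begin{lemma}\label{lem:blocks}
Let $m\ge2$, $K\ge1$, $\beta>0$, and $b_1,\dots,b_m\in[0,K\beta]$. Suppose that $\sum_{k=1}^lb_k^2/(b_{k:l}+\beta)\le K\beta$ for every $l\le m$. Then $b_{1:m}\le8K(K+1)\beta m/\ln m$.
\end{lemma}

\begin{proof}
Let $B=b_{1:m}$, which we may assume is positive, and put $b_{k:k-1}=0$. Since $b_{k:l}+\beta\le(K+1)(b_{k:l-1}+\beta)$ and $x\ge\ln(1+x)$,
\[
\sum_{l=k}^m\frac{b_l}{b_{k:l}+\beta}\ge\frac1{K+1}\ln\Big(1+\frac{b_{k:m}}\beta\Big).
\]
Multiply the $l$th hypothesis by $b_l$ and sum over $l$. This gives
\[
\sum_kb_k^2\ln(1+b_{k:m}/\beta)\le K(K+1)\beta B .
\]
Let $k_0$ be the first index with $b_{1:k_0}\ge B/2$. For $k\le k_0$ we have $b_{k:m}\ge B/2$, and $\sum_{k\le k_0}b_k^2\ge B^2/(4m)$. So $u=B/\beta$ satisfies $u\ln(1+u/2)\le4K(K+1)m$. If $u>2\sqrt m$, the logarithm exceeds $\frac12\ln m$ and the claim follows. Otherwise $u\le2\sqrt m\le2m/\ln m$.
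\end{proof}

\section{Proof of Proposition~\ref{prop:span}}\label{app:span}
It suffices to give one instance for each term. For the first, let every node have the objective $G\max\{-z_1,\dots,-z_{T+1},-R/\sqrt{T+1}\}$, and let the oracle use the first active piece. Each iteration enlarges the common support by at most one coordinate. So $z_{T+1}=0$ at time $T$, and $F(\m z)\ge0$. The minimum is $-GR/\sqrt{T+1}$, attained at a point of norm $R$.

For the second term, let $m=\lceil T/\Delta\rceil+1$, $z_0:=R/\sqrt m$, and $\psi_j(\m z)=|z_j-z_{j-1}|$ for $1\le j\le m$. Give the nodes of $S_+$ the sum of the odd terms and the nodes of $S_-$ the sum of the even terms, multiplied by $\delta G/(\omega(S_\pm)\sqrt m)$. Give the other nodes the zero function. These objectives are $G$-Lipschitz, and $F=(\delta G/\sqrt m)\sum_j\psi_j$ vanishes at a point of norm $R$.

Let the oracle use $\operatorname{sign}(0)=0$. For $j\ge2$, coordinate $j$ first becomes nonzero at an owner of $\psi_j$ that has a vector with $z_{j-1}\ne0$. Until then, coordinate $j-1$ can originate only at owners of $\psi_{j-1}$, which are at distance at least $\Delta$. Hence $z_m=0$ through time $(m-1)\Delta\ge T$, and so $F(\m z)\ge\delta Gz_0/\sqrt m=\delta GR/m$.

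\end{document}
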